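\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{frontmatter}

\title{Collocation Matrices with\\ Singularity-Free Bidiagonal Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vandermonde matrices and several of their relatives factor into bidiagonal matrices by formulas that stay valid when nodes coincide. We determine how far this extends. For $n\ge 6$, an $n\times n$ collocation matrix of linearly independent rational functions has a bidiagonal decomposition with rational entries, valid for all complex nodes outside a finite set, if and only if it is almost Vandermonde: after a row scaling, a change of variable and constant column operations, all columns but one are given by polynomials of degree less than $n$. The number, order and signs of the factors are unrestricted. For $n\ge6$ and polynomial bases whose span contains the constants, we also determine when the factors can be polynomial. Both characterizations fail for $n=4$. For generalized Vandermonde matrices of order $n\ge3$ with coprime exponents starting at $0$, polynomial factors exist exactly when the partition is a hook. Rational factors that are singularity-free and nonnegative for all ordered nonnegative nodes exist exactly when it has at most one row.
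\end{abstract}

\end{frontmatter}

\section{Introduction}

The collocation matrix of the functions $f_1,\ldots,f_n$ at the nodes $x_1,\ldots,x_n$ is $A=[f_j(x_i)]_{i,j=1}^n$. If $A$ is totally nonnegative (TN), that is, has no negative minors, then it is a product of nonnegative bidiagonal matrices \cite{cryer}, and such a product is the input of the accurate algorithms of \cite{koev05,koev19}. One would like to have a single formula for the factors that holds for all nodes. For example,
\begin{align}
\begin{bmatrix}1&x&x^3\\1&y&y^3\\1&z&z^3\end{bmatrix}
&=
\begin{bmatrix}1\\&1\\&1&z-y\end{bmatrix}
\begin{bmatrix}1\\1&y-x\\&1&z-x\end{bmatrix}
\begin{bmatrix}1\\&1\\&&x+y+z\end{bmatrix}
\nonumber\\
&\quad\times
\begin{bmatrix}1&x\\&1&y(x+y)\\&&1\end{bmatrix}
\begin{bmatrix}1\\&1&x^2\\&&1\end{bmatrix}.
\label{ex1}
\end{align}
The factors are polynomial, and they are nonnegative for $0\le x\le y\le z$. The matrices
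\begin{equation}
\begin{bmatrix}1&x^2&x^3\\1&y^2&y^3\\1&z^2&z^3\end{bmatrix}
\quad\mbox{and}\quad
\begin{bmatrix}1&x^3&x^4\\1&y^3&y^4\\1&z^3&z^4\end{bmatrix}
\label{ex2}
\end{equation}
are TN for the same nodes, but behave differently. We will see that the first is a product of polynomial bidiagonal matrices, which cannot all be nonnegative on that set. For the second, every bidiagonal decomposition with rational entries has a singularity at the origin.

Oru\c{c} and Phillips \cite{orucphillips} factored the ordinary Vandermonde matrix explicitly into bidiagonal matrices. Delgado, Koev, Marco, Mart\'inez, Pe\~na, Persson and Spasov \cite{DKM} introduced singularity-free bidiagonal decompositions and derived them for the $q$-, $h$- and rational Bernstein--Vandermonde matrices and the Lupa\c{s} matrices, among others. They treated the Cauchy--Vandermonde matrices in \cite{DKM2}. These formulas are valid for all complex nodes, distinct or not, that avoid finitely many values \cite[Cor.~4.1]{DKM}. The list in \cite{DKM} is described there as incomplete, and generalized Vandermonde matrices such as \eqref{ex2} are handled by an algorithm rather than by a formula.

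We ask which collocation matrices of rational functions have a formula of this kind. The main contribution of this paper is the answer for $n\ge6$ (Theorem~\ref{main}). In each of the explicit families just named, the $f_j$ span the polynomials of degree less than $n$, multiplied by a common weight. One may also change the variable, as in \cite{MPR}, and replace one basis function by an arbitrary rational function of the new variable. We prove that there are no other examples, however many bidiagonal factors are allowed. Theorem~\ref{mainpoly} is the analogue for polynomial factors, for $n\ge6$ and polynomial bases whose span contains the constants. Both theorems are false for $n=4$, and we do not settle $n=5$.

For every $n\ge3$ we also determine when a singularity can be avoided at one given choice of nodes at which $A$ is defined and has no zero row (Theorem~\ref{local}). For generalized Vandermonde matrices with lowest exponent $0$ we determine when the factors can be polynomial and when they can be nonnegative (Theorem~\ref{genvand}).

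Formulas for the ordinary bidiagonal decomposition in terms of Schur functions are known for generalized Vandermonde matrices \cite{demmelkoev}, polynomial bases \cite{DMR} and analytic bases \cite{DM}. They describe one particular decomposition, whose entries are quotients of minors. They do not tell whether another decomposition can do without the denominators. To decide this we study the kernel of $A$ along a component of the hypersurface $\det A=0$. Such kernels are a classical tool \cite{beauville,eisenbud}, and were used in \cite{BL} to study factorizations of the adjugate of a generic matrix. We combine them with the monodromy of the roots of linear combinations of the $f_j$.

Section~\ref{sec_prelim} contains the definitions and the background. In section~\ref{sec_almost} we state the characterizations and construct the decompositions. Sections~\ref{sec_local} and~\ref{sec_global} give the local and the global obstruction. We treat generalized Vandermonde matrices in section~\ref{sec_gv} and the order $n=4$ in section~\ref{sec_small}. Two standard general position facts are proved in the Appendix.

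\section{Bidiagonal decompositions of collocation matrices}
\label{sec_prelim}

Throughout, $n\ge3$, the functions $f_1,\ldots,f_n\in\C(t)$ are linearly independent, and $A=[f_j(x_i)]_{i,j=1}^n$. We write $\e_1,\ldots,\e_n$ for the columns of the identity matrix and $\adj$ for the adjugate.

\begin{definition}
A {\em bidiagonal decomposition} of $A$ is an identity
$$A=B_1B_2\cdots B_p,$$
where $p$ is arbitrary and each $B_i$ is an $n\times n$ lower or upper bidiagonal matrix with entries in $\C(x_1,\ldots,x_n)$. It is {\em singularity-free} on a subset of $\C^n$ if no entry of a factor, written in lowest terms, has a denominator that vanishes at a point of that subset.
\end{definition}

In particular, a decomposition is singularity-free on $\C^n$ exactly when its factors are polynomial.

A lower triangular matrix $T$ is the product, for $j=1,\ldots,n$, of the matrices obtained from the identity by replacing its $j$th column with that of $T$. The $j$th of these equals $\diag(1,\ldots,T_{jj},\ldots,1)$ times the matrices $I+T_{ij}\e_i\e_j^T$, $i>j$. We call this the {\em elementary splitting} of $T$, and define it for upper triangular matrices by transposition. Constant matrices are products of constant bidiagonal ones, and $I+a\e_i\e_j^T$ is permutation similar to a bidiagonal matrix. We may therefore use constant and triangular factors freely, without creating singularities.

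\subsection{The reduced form}

We call a space of polynomials {\em reduced} if its members have no common root and their ratios generate $\C(t)$. By L\"uroth's theorem, the ratios $f_i/f_j$ generate a field $\C(\phi)$. Hence
\begin{equation}
f_j=\gamma\cdot w_j(\phi),\qquad j=1,\ldots,n,
\label{reduced}
\end{equation}
where $\gamma,\phi\in\C(t)$ and $w_1,\ldots,w_n$ are a basis of a reduced space $W$. We use this basis to identify $W$ with $\C^n$, and denote by $d$ the largest degree in $W$. It is the degree of the curve parameterized by $(f_1:\cdots:f_n)$ in $\PP^{n-1}$.

We may replace $\phi$ by any M\"obius transform of it. Suppose that the $f_j$ are polynomials whose span contains $1$, and choose $\phi(\infty)=\infty$. A nonconstant $f_j$ is a rational function of $\phi$ with its only pole at $\infty$. This forces both $\phi$ and that rational function to be polynomials. In this case we may thus take $\phi$ polynomial, $\gamma=1$ and $1\in W$.

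Put $y_i=\phi(x_i)$. Newton's interpolation formula gives
\begin{equation}
A=\diag(\gamma(x_i))\,L\,M,\qquad L_{ij}=\prod_{k<j}(y_i-y_k),\qquad M_{ij}=w_j[y_1,\ldots,y_i],
\label{newton}
\end{equation}
where the brackets denote divided differences. The entries of $M$ are polynomials in the $y_i$. With $F=\det M$, we have
\begin{gather}
\det A=F\cdot\prod_i\gamma(x_i)\cdot\prod_{i<j}(y_j-y_i),
\label{det}\\
\ker M=\{w\in W:\ (t-y_1)\cdots(t-y_n)\mbox{ divides }w\}.
\label{ker}
\end{gather}
Let $\Omega_\phi$ be $\C$ with the poles of $\phi$ removed, and let $S$ be the zero set of $F$ in $\Omega_\phi^n$.

A nonzero $w\in W$ has $d$ roots in $\PP^1$, if $\infty$ is counted $d-\deg w$ times. For $c\in\PP^1$, let $W_c\subset W$ be the hyperplane of members having $c$ as a root. The roots common to all members of $W_c$, with multiplicity, are its {\em fixed} roots. The other roots of a member are its {\em moving} roots, and we denote their number by $d_c$. If $g_c$ is the greatest common divisor of $W_c$, then $d_c$ is the largest degree in $W_c/g_c$. The number $d-d_c$ is the multiplicity of the curve at the point with parameter $c$.

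\subsection{General position}

``General'' means outside a proper algebraic subset. We use four classical facts. In (G1), (G3) and (G4), $W$ is any reduced space of dimension $n\ge3$ and largest degree $d$.

\begin{itemize}
\item[(G1)] A general $w\in W$ has $d$ distinct roots, and any $n-1$ of them determine $w$ up to a scalar. Loops of general members permute the roots by the full symmetric group $\mathfrak S_d$.
\item[(G2)] In any finite-dimensional space of polynomials, roots of prescribed multiplicities at general points impose independent conditions, provided that the number of conditions does not exceed the dimension.
\item[(G3)] If $k\le n-2$, then roots at $k$ general points and at one further arbitrary point of $\PP^1$, which may repeat one of them, impose $k+1$ independent conditions on $W$.
\item[(G4)] Let $w$ be general among the members of $W$ with a multiple root at a general point. Then that root is double, the others are simple, and all of them avoid any finite set given in advance.
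\end{itemize}

Fact (G1) consists of the general position theorem and the monodromy lemma for hyperplane sections of an irreducible nondegenerate curve \cite[Ch.~III, \S1]{ACGH}. Fact (G2) follows, one point at a time, from the nonvanishing of Wronskians. We prove (G3) and (G4) in the Appendix.

\section{Almost Vandermonde matrices}
\label{sec_almost}

\begin{definition}
\label{def_almost}
The matrix $A$ is {\em almost Vandermonde} if there are rational functions $\gamma,\phi,r_1,\ldots,r_n$ such that
\begin{enumerate}
\item $f_j=\gamma\cdot r_j(\phi)$ for $j=1,\ldots,n$;
\item the span of $r_1,\ldots,r_n$ contains $n-1$ linearly independent polynomials of degree less than $n$.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{main}
For $n\ge6$ the following are equivalent:
\begin{itemize}
\item[(a)] for some finite set $E$, the matrix $A$ has a bidiagonal decomposition that is singularity-free on $(\C\setminus E)^n$;
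\item[(b)] $A$ is almost Vandermonde;
\item[(c)] the curve $(f_1:\cdots:f_n)$, of degree $d$, has a point of multiplicity at least $d-n+1$; that is, $d_c\le n-1$ for some $c\in\PP^1$.
\end{itemize}
\end{theorem}

For a nonsingular curve, for example, condition (c) says that $d\le n$.

\begin{theorem}
\label{mainpoly}
Let $n\ge6$, and let $f_1,\ldots,f_n$ be polynomials whose span contains the constants. Then $A$ is a product of polynomial bidiagonal matrices if and only if Definition~\ref{def_almost} holds with $\gamma=1$ and with polynomials $\phi,r_1,\ldots,r_n$.
\end{theorem}

We prove the constructive parts now. They hold for every $n\ge3$. The remaining parts are proved in section~\ref{sec_global}.

\begin{proof}[Proof of (c)$\,\Rightarrow$(b)$\,\Rightarrow$(a) and of sufficiency in Theorem~\ref{mainpoly}]
If $d_c\le n-1$, take $r_j=w_j/g_c$ and replace $\gamma$ in \eqref{reduced} by $\gamma\cdot g_c(\phi)$. This gives (b).

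Assume (b). Let $u_1,\ldots,u_{n-1},r$ be a basis of the span of the $r_j$ in which the $u_j$ are polynomials of degree less than $n$. Choose $u_n$ so that $u_1,\ldots,u_n$ is a basis of all such polynomials. Expand the interpolant of $r$ at the points $y_i=\phi(x_i)$ in this basis:
$$
\sum_{i=1}^n r[y_1,\ldots,y_i]\prod_{k<i}(t-y_k)=\sum_{j=1}^n c_ju_j(t).
$$
The $c_j$ are constant linear combinations of divided differences of $r$. As functions of $y$, they are singular only where some $y_i$ is a pole of $r$. We obtain
\begin{equation}
A=\diag(\gamma(x_i))\cdot\big[y_i^{j-1}\big]_{i,j=1}^n\cdot C_1\cdot
\begin{bmatrix}1&&&c_1\\&\ddots&&\vdots\\&&1&c_{n-1}\\&&&c_n\end{bmatrix}\cdot C_2,
\label{construction}
\end{equation}
where $C_1$ and $C_2$ are constant changes of basis. By Newton's formula, the Vandermonde matrix in \eqref{construction} is a product of two triangular matrices that are polynomial in $y$. This proves (a), with $E$ the set of finite poles of $\gamma$, $\phi$ and $r(\phi)$. If these three functions are polynomials, $E$ is empty.
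\end{proof}

\section{Singularity-free decompositions at given nodes}
\label{sec_local}

We first show that $F$ cannot be shared among several bidiagonal factors. For monomials, the following lemma is contained in the irreducibility theorems for Schur polynomials of \cite{DZ,rajan}.

\begin{lemma}
\label{irred}
If $d\ge n+1$, then $F$ is a prime element of the ring of regular functions on $\Omega_\phi^n$.
\end{lemma}

\begin{proof}
Call a point of $S$ {\em good} if the $y_i$ are distinct, $\phi'(x_i)\ne0$ for all $i$, the kernel of $M$ is spanned by one $w$, and at most one $y_i$ is a multiple root of $w$. At such a point $J=[w_j(y_i)]$ has rank $n-1$, so $\adj J=w\mu$ for a nonzero row $\mu$ with $\mu J=0$. Since $J$ has no zero row, $\mu$ has at least two nonzero entries. Now
$$
\frac{\partial\det J}{\partial x_i}=\mu_i\,w'(y_i)\,\phi'(x_i).
$$
Hence the gradient of $F$ is nonzero at a good point, and only one component of $S$ passes through it.

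On any component of $S$, some $n-1$ of the $x_i$ are algebraically independent. At a general point of the component, the corresponding $y_i$ determine a general $w\in W$, and $y_1,\ldots,y_n$ are roots of $w$. By (G1) the point is good, so $F$ is squarefree. Also by (G1), any $n-1$ of the $x_i$ determine the remaining one up to finitely many choices. Thus every component has a point over a general $x'=(x_1,\ldots,x_{n-1})$.

Fix a general $x'$ and the corresponding $w$. The points of $S$ over $x'$ are the $(x',x_n)$ for which $\phi(x_n)$ is one of the other $d-n+1$ roots of $w$, and they are all good. There are at least two such roots. It therefore suffices to show that if $(x',x_n)$ and $(x',x_{n+1})$ lie on components $S_1$ and $S_2$, and $\phi(x_n)\ne\phi(x_{n+1})$, then $S_1=S_2$.

As $w$ varies in a small ball, $x_1,\ldots,x_{n+1}$ vary analytically and the two points stay on $S_1$ and $S_2$. Let $Y\subset\PP(W)\times(\PP^1)^{n+1}$ be the Zariski closure of this family. It is irreducible of dimension $n-1$. At each of its points, $y_1,\ldots,y_{n+1}$ are among the roots of $w$, with multiplicity. By (G1) the projection of $Y$ to $(x_3,\ldots,x_{n+1})\in(\PP^1)^{n-1}$ is generically finite, hence surjective.

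Choose a point of $Y$ with $x_3,\ldots,x_n$ general and $x_{n+1}=x_n$. There $w$ is the member with roots $y_3,\ldots,y_{n-1},y_n,y_n$, and (G4) applies to it. So $y_n$ is a double root, the other roots are simple, and no root is $\infty$, $\phi(\infty)$ or a critical value of $\phi$. By (G3), $\ker M$ is spanned by $w$. Thus $(x_1,\ldots,x_n)$ is a good point of $S_1\cap S_2$, and $S_1=S_2$.
\end{proof}

\begin{lemma}
\label{kernel}
Suppose that $F$ is prime. Let $O\subset\Omega_\phi^n$ be the complement in $\C^n$ of the zero set of a polynomial. Assume that $O$ meets $S$, that the $\gamma(x_i)$ are finite and nonzero on $O$, and that $A$ has a bidiagonal decomposition that is singularity-free on $O$. Then there is a vector $v$ of regular functions on $O$ such that
$$
v(x)\ne0\quad\mbox{and}\quad\ker M(x)=\C\,v(x)\qquad\mbox{for all }x\in S\cap O.
$$
\end{lemma}

\begin{proof}
Let $R$ be the ring of regular functions on $O$. Then $F$ is prime in $R$, so by \eqref{det} it divides a diagonal entry of one of the bidiagonal factors. The elementary splitting of that factor gives, over $R$,
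\begin{equation}
A=PDQ,\qquad D=\diag(1,\ldots,1,F,1,\ldots,1),
\label{PDQ}
\end{equation}
with $F$ in some position $l$. Here $\det P\det Q$ is a unit times $\prod_{i<j}(y_j-y_i)$. Put
\begin{equation}
v=(\adj Q)\,\e_l,\qquad\mbox{so that}\qquad Av=(\det Q)\,F\,P\e_l.
\label{v}
\end{equation}
On $S\cap O$ we have $Av=0$ and
$$
\adj A=\adj Q\cdot\adj D\cdot\adj P=v\,\e_l^T\adj P.
$$
At a general point of $S$ the $y_i$ are distinct, by (G2). Hence $Mv=0$ on all of $S\cap O$.

We claim that the zeros of $v$ have codimension at least $2$ in $S\cap O$. Otherwise they contain an irreducible set $Z$ of dimension $n-2$. On $Z$ we have $\adj A=0$ and $\det Q=0$. So two of the $y_i$ coincide on $Z$, say $y_1=y_2$. At a general point of $Z$, some $n-2$ of $y_2,\ldots,y_n$ are then general. If $y_2,\ldots,y_n$ are distinct, (G3) gives $\rank A=n-1$, contrary to $\adj A=0$. If they are not, every $y_i$ equals one of those $n-2$ general values. Then $M$ is nonsingular by (G2), contrary to $Z\subset S$. This proves the claim.

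At a general point of $S$, the matrix $M$ has rank $n-1$, by (G2), and the columns of $\adj M$ are multiples of $v$. Thus
\begin{equation}
\adj M=v\mu\qquad\mbox{on }S\cap O,
\label{vmu}
\end{equation}
where $\mu$ is a nonzero row of rational functions on $S$, regular wherever $v\neq0$. A hypersurface in $O$ is Cohen--Macaulay, so a function on it that is regular outside a closed subset of codimension at least $2$ is regular everywhere. Hence $\mu$ is the restriction of a row over $R$, which we also denote by $\mu$.

Since $(\adj M)M=FI$, we have $\mu M=0$ on $S\cap O$. Write $Mv=Fz$ and $\mu M=Fz'$ over $R$. Multiplying by $\adj M$ and canceling $F$ gives
$$
v=(\adj M)z,\qquad \mu=z'\adj M.
$$
Substituting \eqref{vmu}, we get $\mu z=1$ and $z'v=1$ in the domain $R/(F)$. Therefore $v$ and $\mu$ vanish nowhere on $S\cap O$. By \eqref{vmu} neither does $\adj M$, so $M$ has rank $n-1$ throughout $S\cap O$.
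\end{proof}

\begin{theorem}
\label{local}
Let $n\ge3$, and let $\xi\in\C^n$ be a point at which $A$ is defined and has no zero row. Choose $\phi$ in \eqref{reduced} finite at $\xi_1,\ldots,\xi_n$. Then $A$ has a bidiagonal decomposition that is singularity-free at $\xi$ if and only if $\rank M(\xi)\ge n-1$.
\end{theorem}

\begin{proof}
The $w_j$ have no common root, so the $\gamma(\xi_i)$ are finite and nonzero. If $\rank M(\xi)\ge n-1$, Gaussian elimination on $M$ can be carried out with $n-1$ pivots that do not vanish at $\xi$. It expresses $M$ through permutation matrices and triangular matrices that are regular at $\xi$. Now use \eqref{newton}.

Conversely, suppose that a decomposition exists and that $\xi\in S$. If $d\le n$, then \eqref{ker} has dimension at most one. If $d\ge n+1$, apply Lemmas~\ref{irred} and~\ref{kernel} on a set $O$ that contains $\xi$.
\end{proof}

\section{Singularity-free decompositions for all nodes}
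\label{sec_global}

Lemma~\ref{kernel} shows that a decomposition normalizes a member of $W$ in terms of any $n$ of its roots. We now show that, after taking a norm and removing factors that depend on one root each, this normalization does not depend on which roots are used. It then lives on $\PP(W)$, where it must have a pole. That pole gives the point required in Theorem~\ref{main}(c).

\begin{theorem}
\label{global}
Let $n\ge6$ and $d\ge n+1$. Let $E'\subset\PP^1$ be a finite set containing $\infty$ and $\phi(\infty)$, and let $\Omega=\phi^{-1}(\PP^1\setminus E')$. Suppose that $\gamma$ has no zeros or poles in $\Omega$, and that $A$ has a bidiagonal decomposition that is singularity-free on $\Omega^n$. Then $d_c\le n-1$ for some $c\in E'$.
\end{theorem}

\begin{proof}
Let $v$ be given by Lemmas~\ref{irred} and~\ref{kernel} with $O=\Omega^n$.

\medskip\noindent
{\em Step 1. The space $W_c/g_c$ is reduced for every $c\in\PP^1$.}
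Otherwise its ratios generate a field $\C(\psi)$ with $\deg\psi\ge2$. The members of $W_c$ that vanish at $n-3$ general points form a two-dimensional space. They vanish on the whole fibers of $\psi$ through these points, so they have at least $2(n-3)\ge n$ distinct common roots outside $E'$. By \eqref{ker}, $\dim\ker M\ge2$ at some point of $\Omega^n$. This contradicts Lemma~\ref{kernel}.

\medskip\noindent
{\em Step 2. The variety of roots.}
Consider the closure in $(\PP^1)^d$ of the set of ordered lists $(y_1,\ldots,y_d)$ of roots of general members of $W$, and let $X$ be its normalization. By (G1), $X$ is an irreducible projective variety, and the natural map $\pi:X\to\PP(W)$ is a finite Galois cover with group $\mathfrak S_d$. If some $y_j$ has a constant value $c$ on a prime divisor $Z\subset X$, then $\pi(Z)=\PP(W_c)$. The $y_i$ that are nonconstant on $Z$ are then the $d_c$ moving roots.

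Let $\mathbf w=\prod_{j=1}^d(t-y_j)$. It is a rational section of the tautological line bundle $\mathcal O(-1)$ on $\PP(W)$. At a general point of $X$ there are $m=(\deg\phi)^n$ points $x\in S$ with $\phi(x_i)=y_i$ for $i\le n$. For each of them $v(x)=a(x)\mathbf w$ with $a(x)\ne0$. The product
$$
N=\prod_x a(x)
$$
is a nonzero rational function on $X$, invariant under permutations of $y_{n+1},\ldots,y_d$. Put $s=N\mathbf w^{\otimes m}$. This is the tensor product of the vectors $v(x)$, and is a rational section of $\pi^*\mathcal O(-m)$. For a prime divisor $Z$,
\begin{equation}
\ord_Z s=0\quad\mbox{unless one of $y_1,\ldots,y_n$ is constant on $Z$ with value in $E'$.}
\label{order}
\end{equation}
Indeed, extend the valuation of $Z$ to a field containing all the $x_i$. If none of $y_1,\ldots,y_n$ specializes into $E'$, each $x$ specializes into $S\cap\Omega^n$. There $v$ is regular and nonzero, so each $v(x)$ has order zero.

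\medskip\noindent
{\em Step 3. If $\pi(Z)=\PP(W_c)$ and $y_i,y_j$ are nonconstant on $Z$, then the transposition $(i\ j)$ maps $Z$ to itself.}
Choose $\tilde w\in W\setminus W_c$. No fixed root of $W_c$ is a root of $\tilde w$, since $W$ has no common root. For general $w\in W_c$ and small $\varepsilon>0$, an ordering of the roots of $w+\varepsilon\tilde w$ is a point of $X$. As $\varepsilon\to0$, it tends to a point of exactly one prime divisor over $\PP(W_c)$. This divisor does not change when $w$ moves continuously through general members of $W_c$. So the stabilizer of $Z$ contains the permutations of the roots of $w+\varepsilon\tilde w$ produced by loops of such $w$, starting from an ordering that belongs to $Z$. By Step~1 and (G1), the stabilizer induces the full symmetric group on the moving roots.

By Step~1 and (G4), there is $w_0\in W_c$ whose moving roots avoid the fixed roots and are simple, except for one double root. Let $w_*\in W_c$ be general, and consider the loop
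$$
w_0+\zeta w_*+\varepsilon\tilde w,\qquad|\zeta|=\delta,\qquad0<\varepsilon\ll\delta\ll1.
$$
It exchanges the two roots near the double root and returns the other moving roots to themselves. Near a fixed root of multiplicity $k$, in a local coordinate $z$, the equation for the roots is $z^kh(z,\zeta)=\varepsilon$, where $h$ is analytic and $h(0,0)\ne0$. Taking $zh^{1/k}$ as a new coordinate shows that its $k$ solutions are single-valued for $|\zeta|\le\delta$. The loop therefore produces a single transposition of two moving roots. Its conjugates in the stabilizer are all such transpositions.

\medskip\noindent
{\em Step 4. For each $i\le n$ there is a nonzero $\rho_i\in\C(t)$ such that, with $\tau=(i\ \ n{+}1)$,}
\begin{equation}
\frac{N}{\tau N}=\pm\frac{\rho_i(y_i)}{\rho_i(y_{n+1})}.
\label{cocycle}
\end{equation}
Let $u=N/\tau N=s/\tau s$. Suppose that $y_i$ and $y_{n+1}$ are both nonconstant on a prime divisor $Z$. Then
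\begin{equation}
\ord_Zu=\ord_Zs-\ord_{\tau Z}s=0.
\label{ordu}
\end{equation}
This follows from \eqref{order} if no $y_j$ is constant on $Z$, and from Step~3 otherwise. Since $X$ is normal, $u$ is regular along a general fiber of the surjective map
$$
(y_i,y_{n+1}):X\to\PP^1\times\PP^1.
$$

This fiber is irreducible. To see it, take general $y,z$, and let $W'$ be the space of members of $W$ that vanish at $y$ and $z$, divided by $(t-y)(t-z)$. By (G3) with $k=2$ and $k=3$, the space $W'$ is reduced, of dimension $n-2$ and largest degree $d-2$. Each component of the fiber over $(y,z)$ has dimension $n-3$ and is finite over $\PP(W')$, so it maps onto $\PP(W')$. Over a general member of $W'$ the fiber consists of the orderings of its roots. These are permuted transitively, by (G1) for $W'$.

A regular function on an irreducible projective variety is constant. Hence $u=r(y_i,y_{n+1})$ for a rational function $r$ of two variables. Every irreducible curve in $\PP^1\times\PP^1$ is the image of a prime divisor of $X$. By \eqref{ordu}, the zeros and poles of $r$ therefore lie on lines on which one coordinate is constant. Thus $r(y,z)=\rho(y)\tilde\rho(z)$. Finally, $\tau u=1/u$ gives $r(y,z)r(z,y)=1$, so $\rho\tilde\rho=\pm1$. This proves \eqref{cocycle}.

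\medskip\noindent
{\em Step 5. Descent to $\PP(W)$.}
By \eqref{cocycle}, the function $N^2/\prod_{i=1}^n\rho_i(y_i)^2$ is invariant under $(i\ \ n{+}1)$ for every $i\le n$. It is also invariant under permutations of $y_{n+1},\ldots,y_d$. Together these generate $\mathfrak S_d$, so it is a rational function on $\PP(W)$. In other words,
\begin{equation}
s^2=\prod_{i=1}^n\rho_i(y_i)^2\cdot\pi^*s_0
\label{descent}
\end{equation}
for a nonzero rational section $s_0$ of $\mathcal O(-2m)$. This bundle has negative degree, so $s_0$ has a pole along some hypersurface. Let $Z$ be a prime divisor of $X$ over that hypersurface, and put $\kappa=-\ord_Z\pi^*s_0>0$.

Call an index $j\in\{1,\ldots,d\}$ {\em admissible} unless $y_j$ is constant on $Z$ with value in $E'$. Applying \eqref{order} and \eqref{descent} to the images of $Z$ under $\mathfrak S_d$, we obtain
\begin{equation}
2\sum_{i=1}^n\ord_Z\rho_i(y_{j_i})=\kappa
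\label{sum}
\end{equation}
for all distinct admissible $j_1,\ldots,j_n$. Note that $\ord_Z\rho_i(y_j)=0$ whenever $y_j$ is nonconstant on $Z$.

Suppose that every index is admissible. Since $d\ge n+1$, we may change one index in \eqref{sum} and keep the others. This shows that $\ord_Z\rho_i(y_j)$ does not depend on $j$. Some $y_j$ is nonconstant on $Z$, so all these orders vanish, contrary to $\kappa>0$.

Hence $\pi(Z)=\PP(W_c)$ for some $c\in E'$. If $d_c\ge n$, we can take $n$ moving roots in \eqref{sum} and again get $\kappa=0$. Therefore $d_c\le n-1$.
\end{proof}

\begin{proof}[Proof of (a)$\,\Rightarrow$(c) in Theorem~\ref{main}]
If $d\le n$, then $d_c\le d-1\le n-1$ for every $c$. Otherwise apply Theorem~\ref{global}. For $E'$ take $\infty$ together with the images under $\phi$ of $E\cup\{\infty\}$ and of the zeros and poles of $\gamma$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{mainpoly}]
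Take the reduced form with $\phi$ polynomial, $\gamma=1$ and $1\in W$. Since $1\in W_\infty$, the number $d_\infty$ is the largest degree in the $(n-1)$-dimensional space $W_\infty$. We have $d_\infty\le n-1$. This is clear if $d\le n$, and follows from Theorem~\ref{global} with $E'=\{\infty\}$ otherwise. So we may take $r_j=w_j$.
\end{proof}

\section{Generalized Vandermonde matrices}
\label{sec_gv}

We now consider generalized Vandermonde matrices with lowest exponent $0$. We write them as
$$
G=\big[x_i^{kb_j}\big]_{i,j=1}^n,\qquad 0=b_1<b_2<\cdots<b_n,\qquad\gcd(b_2,\ldots,b_n)=1,
$$
with integers $b_j$ and $k\ge1$. The reduced form has $\gamma=1$, $y_i=x_i^k$ and $w_j=t^{b_j}$. The determinant $F$ is the Schur polynomial $s_\lambda(y_1,\ldots,y_n)$, where $\lambda_{n+1-j}=b_j-j+1$. The partition $\lambda$ is a {\em hook} (possibly empty) if $b_{n-1}\le n-1$, and has {\em at most one row} if $b_{n-1}=n-2$. The matrix $G$ is TN on
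$$
\mathcal C=\{x\in\mathbb R^n:\ 0\le x_1\le\cdots\le x_n\}.
$$
We write $\sigma_j$ and $h_j$ for the elementary and complete symmetric polynomials.

\begin{theorem}
\label{genvand}
Let $G$ be as above, with $n\ge3$.
\begin{enumerate}
\item If $\lambda$ is a hook, $G$ is a product of polynomial bidiagonal matrices. Otherwise no bidiagonal decomposition of $G$ is singularity-free at the origin.
\item $G$ has a bidiagonal decomposition whose factors are singularity-free and nonnegative on $\mathcal C$ if and only if $\lambda$ has at most one row. The factors can then be chosen polynomial.
\item For $n\ge6$, $G$ has a bidiagonal decomposition that is singularity-free on $(\C\setminus E)^n$ for some finite $E$ if and only if $b_{n-1}\le n-1$ or $b_n-b_2\le n-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Part 1.} For a hook, use \eqref{construction}. If $b_{n-1}\ge n$, then $t^{b_{n-1}}$ and $t^{b_n}$ both lie in $\ker M(0)$, and Theorem~\ref{local} applies.

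\medskip\noindent
{\em Part 2, sufficiency.} For $0<x_1<\cdots<x_n$, the entries $m_{ij}$ of the ordinary bidiagonal decomposition are given by the following formulas \cite{gascapena,koev05}. Let $\Delta_{ij}$ be the minor of order $\min(i,j)$ on consecutive rows and columns ending at position $(i,j)$, with $\Delta_{ij}=1$ if $ij=0$. Put $p_{ij}=\Delta_{ij}/\Delta_{i-1,j-1}$. Then
$$
m_{ii}=p_{ii},\qquad m_{ij}=\frac{p_{ij}}{p_{i-1,j}}\quad(i>j),\qquad m_{ij}=\frac{p_{ij}}{p_{i,j-1}}\quad(i<j).
$$
If $\lambda$ has at most one row, $G$ differs from $[y_i^{j-1}]$ only in the last column. The effect is to multiply $\Delta_{in}$, and hence $m_{in}$, by $h_{\lambda_1}(y_1,\ldots,y_i)$. The other $m_{ij}$ do not change. By \cite[Thm.~4.1]{DKM}, the lower factors and the diagonal factor of $[y_i^{j-1}]$ multiply to $L_1\cdots L_{n-1}$, where the $L_i$ are lower bidiagonal with entries $0$, $1$ and $y_p-y_q$, $p>q$. Therefore
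\begin{equation}
G=L_1\cdots L_{n-1}\cdot\diag\big(1,\ldots,1,h_{\lambda_1}(y_1,\ldots,y_n)\big)\cdot U_{n-1}\cdots U_1,
\label{row}
\end{equation}
where the $U_i$ are unit upper bidiagonal with nontrivial entries
$$
(U_{n-j+i})_{j-1,j}=
\begin{cases}
y_i,&i<j<n,\\
y_i\,h_{\lambda_1}(y_1,\ldots,y_i),&i<j=n.
\end{cases}
$$
This is a polynomial identity, and its factors are nonnegative on $\mathcal C$.

\medskip\noindent
{\em Part 2, necessity.} By part 1 we only need to exclude $b_{n-1}=n-1$. In that case
$$
\{b_1,\ldots,b_{n-1}\}=\{0,1,\ldots,n-1\}\setminus\{r\},\qquad1\le r\le n-2,\qquad b_n\ge n.
$$
The polynomial $F$ is prime. For $b_n>n$ this is Lemma~\ref{irred}. For $b_n=n$ we have
$$
F=\sigma_{n-r-1}(y')\,x_n^k+\sigma_{n-r}(y'),\qquad y'=(y_1,\ldots,y_{n-1}).
$$
As a polynomial in $y'$, the first coefficient is irreducible, is not a variable, and does not divide the second. As polynomials in the $x_i$, the two coefficients are therefore coprime and the first is squarefree. Eisenstein's criterion applies to the reversed polynomial in $x_n$.

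Suppose that a nonnegative decomposition exists. Apply Lemma~\ref{kernel} on a set $O$ containing the origin, and let $G=PDQ$, $l$ and $v$ be as in \eqref{PDQ} and \eqref{v}. Since $F>0$ in the interior of $\mathcal C$, the matrices $P$ and $Q$ are products of nonnegative bidiagonal matrices at the interior points near the origin. Hence they are TN there, and $Q(0)$ is TN by continuity. The vector $v(0)$ spans $\ker M(0)$, so it is a nonzero multiple of $\e_n$, that is, of $t^{b_n}$.

We claim that $Q(0)$ is nonsingular. Otherwise $\det Q$, which divides $\prod_{i<j}(y_j-y_i)$, vanishes on a hyperplane $x_i=\zeta x_j$ with $\zeta^k=1$. By \eqref{v}, $Gv=0$ on this hyperplane. So, by continuity, the polynomial $v(x)$ is divisible there by $g=\prod_{p\ne i}(t-y_p)$. The coefficient of $t^r$ in $g$ is a nonconstant homogeneous polynomial in the $x_p$, $p\ne i$. Take a general point of a component of its zero set, close to the origin. At that point $g\in W$, while $\deg v(x)=b_n>\deg g$. Thus $g$ divides two independent members of $W$, although $n-2$ of its roots are general. This contradicts (G3) and proves the claim.

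A nonsingular TN matrix has positive principal minors \cite{ando}, and therefore so does its inverse. Since $Q(0)^{-1}\e_l$ is a multiple of $\e_n$, the last column of $Q(0)$ is a multiple of $\e_l$. Hence $l=n$.

By \eqref{newton}, $P=LP'$ with $P'=MQ^{-1}D^{-1}$. The last column of $MQ^{-1}$ is $Mv/\det Q$, which is divisible by $F$. So $P'$ is regular at the origin, and $\det P'(0)=1/\det Q(0)\ne0$. In the interior of $\mathcal C$, the matrix $L$ is lower triangular with positive diagonal. Consequently, for every $q$, the minors of order $q$ in the first $q$ rows of $P'$ are nonnegative at interior points near the origin, and hence at the origin.

Row $i$ of $M(0)$ consists of the coefficients of $t^{i-1}$ in the $w_j$. Its first $r+2$ rows are thus
$$
\e_1^T,\ \ldots,\ \e_r^T,\ 0,\ \e_{r+1}^T.
$$
The first $n-1$ columns of $P'(0)$ are those of $M(0)Q(0)^{-1}$. So row $r+1$ of $P'(0)$ is $(0,\ldots,0,\eta)$, with $\eta\ne0$. Let $\delta_q>0$ be the leading principal minor of order $q$ of $Q(0)^{-1}$. Expanding along row $r+1$ gives
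\begin{align*}
\det P'(0)[1,\ldots,r+1\mid1,\ldots,r,n]&=\eta\,\delta_r,\\
\det P'(0)[1,\ldots,r+2\mid1,\ldots,r+1,n]&=-\eta\,\delta_{r+1}.
\end{align*}
These cannot both be nonnegative, a contradiction.

\medskip\noindent
{\em Part 3.} We have $d_\infty=b_{n-1}$ and $d_0=b_n-b_2$. The space $W$ is invariant under scaling of $t$, so every other $c$ has the general value $d_c=b_n-1\ge d_\infty$. Now apply Theorem~\ref{main}.
\end{proof}

The matrices in \eqref{ex1} and \eqref{ex2} have $\lambda=(1)$, $(1,1)$ and $(2,2)$, which proves the statements made about them in the Introduction.

For nodes in $\mathcal C$, the entries of \eqref{row} can be computed to high relative accuracy. We write $y_p-y_q=(x_p-x_q)h_{k-1}(x_p,x_q)$ and use the recurrence
$$
h_j(y_1,\ldots,y_i)=h_j(y_1,\ldots,y_{i-1})+y_i\,h_{j-1}(y_1,\ldots,y_i).
$$
Only input data are subtracted, and for fixed $k$ the cost is $O(n^2+n\lambda_1)$. If $\lambda$ has two or more rows, part 2 shows that no single rational formula can replace the column deletion algorithm of \cite[sec.~6]{DKM} on all of $\mathcal C$.

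\section{Matrices of small order}
\label{sec_small}

Theorems~\ref{main} and~\ref{mainpoly} do not extend to $n=4$. Consider
$$
(f_1,f_2,f_3,f_4)=(1,\ t^2,\ t^4,\ t+t^6).
$$
These polynomials span a reduced space $W$, because $t=f_4-f_2^3$.

No cubic $g$ divides two independent members of $W$. Otherwise the span of these two members contains a nonzero combination of $1,t^2,t^4$, which we may write as $(t^2-a)(t^2-b)$. Then $g$ is divisible by one of these two factors, say $t^2-a$. Reducing modulo $t^2-a$ shows that a member of $W$ divisible by $g$ does not involve $f_4$. The span then contains a nonzero polynomial of degree at most $2$, which $g$ cannot divide.

The first three rows of $M$ therefore have rank $3$ at every point of $\C^4$. By the Nullstellensatz, they are the first three rows of a polynomial matrix $Q$ with $\det Q=1$. Then $MQ^{-1}$ is polynomial and lower triangular. By Suslin's theorem \cite{suslin}, every polynomial matrix over a field of order at least $3$ and determinant $1$ is a product of polynomial matrices $I+a\e_i\e_j^T$, $i\neq j$. Hence $A=L(MQ^{-1})Q$ is a product of polynomial bidiagonal matrices.

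However, $A$ is not almost Vandermonde. Since $W$ is reduced, $\phi$ in Definition~\ref{def_almost} would be a M\"obius transformation. Some three-dimensional subspace of $W$ would then have at least $6-3=3$ common roots in $\PP^1$. They cannot all be finite, by what we have just proved. If one of them is $\infty$, the subspace is spanned by $1,t^2,t^4$ and has only two common roots.

The proof of Theorem~\ref{global} fails for $n=5$ only in Step~1. We do not know whether Theorems~\ref{main} and~\ref{mainpoly} hold for that order.

\section{Appendix}

Here we prove facts (G3) and (G4) from section~\ref{sec_prelim}.

\subsection{Proof of (G3)}

By adding general points we may assume that $k=n-2$. If the further point repeats one of the others, use (G2). Otherwise, suppose that the $n-1$ conditions are dependent. Then all members of the two-dimensional space defined by the $n-2$ general points vanish at the further point. As the $n-2$ points vary, these spaces sweep out a set of dimension $n$, because a nonzero polynomial has finitely many roots. So our space contains a general member of $W$. This member has $n-1$ distinct roots that do not determine it, contrary to (G1).

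\subsection{Proof of (G4)}

By (G2), the pairs $(y,w)$ with $y$ general, $w\ne0$ and $w(y)=w'(y)=0$ form an irreducible variety of dimension $n-1$. Its projection to $W$ has finite fibers, so it is an immersion at a general point. Applying (G2) to $W$ and to $W_c$, we see that for a general pair the root $y$ is exactly double and a given $c\in\PP^1$ is not a root. In particular, all roots are finite.

Suppose that a general pair has a second multiple root $z$. Near a general pair, $z$ is an analytic function on the variety. Differentiating $w(y)=w(z)=0$ shows that the image $\dot w\in W$ of every tangent vector satisfies $\dot w(y)=\dot w(z)=0$. By (G3) these two conditions are independent. The images of the tangent vectors thus span a space of dimension at most $n-2$, which contradicts the immersion property.

\end{document}
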